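# Optimal Acceleration of Non-Bilinear Saddle-Point Problems in Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study composite convex-concave saddle-point problems with non-bilinear coupling, in arbitrary norms and with stochastic gradients. When the problem is strongly convex in the primal variable, we improve the oracle complexity of Zhao (2019). With exact gradients, the rate drops from $\epsilon^{-1}$ to $\epsilon^{-1/2}$, with no logarithmic factor on the leading term. The dependence on the three smoothness constants of the coupling is the one recently shown to be optimal in Euclidean space. To our knowledge it had not been attained in any non-Euclidean geometry, and we show that it is also optimal in $\ell_p$ and Schatten-$p$ spaces for $1<p\le2$. With stochastic gradients, we bound the expected duality gap under finite variance alone, and we remove the factor $\log(1/\epsilon)$ from the noise terms. The main tool is a linear correction of the subproblems that replaces the triangle inequality, which Bregman distances lack.

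## 1. Introduction.

Let $\mathcal X$ and $\mathcal Y$ be nonempty closed convex subsets of finite-dimensional normed spaces $\mathbb X$ and $\mathbb Y$. We study the saddle-point problem (SPP)
$$
\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \big[S(x,y):=f(x)+g(x)+\Phi(x,y)-q(y)-J(y)\big] \tag{1.1}
$$
under the following conditions.

- $f$ is convex and $L$-smooth on $\mathcal X$, and $q$ is convex and $L_q$-smooth on $\mathcal Y$.
- $g$ and $J$ are closed convex functions whose domains meet $\mathcal X$ and $\mathcal Y$. They are accessed through Bregman proximal projections (Section 2.1).
- $\Phi$ is differentiable and convex-concave. On $\mathcal X\times\mathcal Y$, the gradient $\nabla_x\Phi$ is $L_{xx}$-Lipschitz in $x$ and $L_{yx}$-Lipschitz in $y$. The gradient $\nabla_y\Phi$ is $L_{yx}$-Lipschitz in $x$ and $L_{yy}$-Lipschitz in $y$.
- $f+g$ is $\mu$-strongly convex on $\mathcal X$, where $\mu\ge0$, and a saddle point $(x^*,y^*)$ exists.

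The problem of Zhao [25] is the case in which $q\equiv0$ and the strong convexity lies in $f$. We include $q$ so that the two players can be exchanged.

### 1.1. Stochastic first-order oracles.

Four oracles estimate $\nabla f$, $\nabla_x\Phi$, $\nabla q$ and $\nabla_y\Phi$, with noise levels $\sigma_{x,f}$, $\sigma_{x,\Phi}$, $\sigma_{y,q}$ and $\sigma_{y,\Phi}$. Conditionally on the past, the error $\delta$ of an oracle with level $\sigma$ has mean zero. We consider two noise models, also conditional on the past:

- **(V)** $\mathbb E\|\delta\|_*^2\le\sigma^2$;
- **(SG)** $\mathbb E\exp(\|\delta\|_*^2/\sigma^2)\le\exp(1)$.

Let $G$ be the duality gap. Under (V), an *$\epsilon$-solution* is a random pair with $\mathbb E\,G\le\epsilon$, and we put $\Lambda:=1$. Under (SG), it is a pair with $\Pr\{G\le\epsilon\}\ge1-\nu$, and we put $\Lambda:=1+\log(1/\nu)$. As in [25], the oracle complexity is a common bound on the number of calls to each oracle.

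### 1.2. Related work.

For $\mu>0$, define
$$
A=\frac{L_{xx}\Omega_{\mathbb X}}{\mu},\qquad B=L_{yx}\sqrt{\frac{\Omega_{\mathbb X}\Omega_{\mathcal Y}}{\mu\epsilon}},\qquad C=\frac{L_{yy}\Omega_{\mathcal Y}}{\epsilon}. \tag{1.2}
$$
Here $\Omega_{\mathcal Y}$ is the Bregman radius of $\mathcal Y$ (Section 2.1), and $\Omega_{\mathbb X}$ is a constant of the primal norm (Section 4.1).

#### 1.2.1. General norms.

Mirror-Prox [16], its stochastic and accelerated versions [3, 9], and primal-dual and optimistic methods [6, 7] all work with Bregman distances. Their complexities are linear in $L_{xx}$ and $L_{yy}$. For $\mu>0$, Zhao [25, Theorem 4.2] proves under (SG) the bound
$$
O\Big(\Big(\sqrt{\tfrac{L\Omega_{\mathbb X}}{\mu}}+A\Big)\log\tfrac1\epsilon+B+C+\Big(\tfrac{(\sigma_{x,f}+\sigma_{x,\Phi})^2\Omega_{\mathbb X}}{\mu\epsilon}+\tfrac{\sigma_{y,\Phi}^2\Omega_{\mathcal Y}}{\epsilon^2}\Big)\log\tfrac{\log(1/\epsilon)}{\nu}\Big). \tag{1.3}
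$$
For the expected gap, [25, Theorem 4.3] still requires (SG), and the last logarithm becomes $\log(1/\epsilon)$. Model (V) is left open there.

With exact gradients, nested methods reach the rate $\epsilon^{-1/2}$ up to logarithms; see [19], and [26] for non-Hilbertian spaces. Their cost is a product of an outer and an inner iteration count.

#### 1.2.2. Euclidean norms.

Much more is known in this case [2, 8, 11, 14, 21]. The relevant quantity is
$$
\mathcal T(A,B,C):=\sqrt A+\sqrt C+B+2\sqrt B\,(AC)^{1/4}.
$$
After a rescaling, the method of Wang and Li [21] attains it up to logarithmic factors.

The closest work is that of Podlipnova et al. [18], on unconstrained problems that are strongly convex and strongly concave. They show that halving the distance to the solution takes $\Theta(1+\mathcal T)$ coupling gradients, where $A,B,C$ are the block condition numbers. Their method tests Euclidean norms of residuals, and it allows noise only in the separable terms.

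For noisy coupling gradients, see [23, 24] and Lan and Li [13]. The latter obtain $\widetilde O(\bar L/\sqrt{\mu\epsilon}+\sigma^2/\epsilon^2)$ with a single smoothness constant $\bar L$ and a single noise level $\sigma$.

### 1.3. Main contributions.

Our bounds have a free parameter $\theta>0$. Put
$$
\mathcal T_\theta(A,B,C):=\sqrt A+\sqrt C+B+\sqrt{AB/\theta}+\sqrt{\theta BC},
$$
$$
\sigma_x(\theta):=\sigma_{x,f}+\max\{1,\theta^{-1}\}\,\sigma_{x,\Phi},\qquad \sigma_y(\theta):=\sigma_{y,q}+\max\{1,\theta\}\,\sigma_{y,\Phi}.
$$
Note that $\inf_\theta\mathcal T_\theta=\mathcal T$.

**(I)** For $\mu>0$, $q\equiv0$, arbitrary norms and every $\theta$, Theorem 4.1 gives the complexity
$$
O\Big(\Big(1+\sqrt{\tfrac{L\Omega_{\mathbb X}}{\mu}}+\sqrt A\Big)\log\tfrac1\epsilon+\mathcal T_\theta(A,B,C)+\Lambda\Big(\tfrac{\sigma_x(\theta)^2\Omega_{\mathbb X}}{\mu\epsilon}+\tfrac{\sigma_y(\theta)^2\Omega_{\mathcal Y}}{\epsilon^2}\Big)\Big). \tag{1.4}
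$$
Three choices of $\theta$ are of interest.

- **Exact coupling gradients.** We may minimize over $\theta$. Suppressing the geometry constants, the deterministic part becomes
$$
\Big(1+\sqrt{\frac{L+L_{xx}}\mu}\Big)\log\frac1\epsilon+\sqrt{\frac{L_{yy}}\epsilon}+\frac{L_{yx}+\sqrt{L_{yx}}\,(L_{xx}L_{yy})^{1/4}}{\sqrt{\mu\epsilon}} .
$$
- **$\theta=1$.** Since $\mathcal T_1\le1+A+2B+C$, the bound (1.4) is never worse than (1.3). Its deterministic part is $O(\epsilon^{-3/4})$, its noise terms carry no logarithm of $\epsilon$, and it holds under (V).
- **$\theta^2=\epsilon\Omega_{\mathbb X}/(\mu\Omega_{\mathcal Y})\le1$.** This gives the bound of [13] in every norm, with one additive logarithmic term in place of logarithmic factors.

| Method | Geometry | Noise in $\nabla\Phi$ | Deterministic cost of the coupling |
|---|---|---|---|
| Zhao [25] | any norm | (SG) | $A\log(1/\epsilon)+B+C$ |
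| Wang and Li [21] | Euclidean | none | $\mathcal T\cdot\mathrm{polylog}$ |
| Podlipnova et al. [18] | Euclidean, unconstrained, strongly concave | none | $\mathcal T$ per halving |
| Theorem 4.1 | any norm | none | $\sqrt A\log(1/\epsilon)+\mathcal T$ |
| Theorem 4.1 | any norm | (V) or (SG) | $\sqrt A\log(1/\epsilon)+\mathcal T_\theta$ |

**(II)** For $\mu=0$, Theorem 3.1 improves [25, Theorem 3.1] in the same way. It uses only the proximal projections of the given distance generating functions. In particular, the entropy may be used for both players.

**(III)** Theorem 5.1 transfers the lower bound of [18] to arbitrary normed spaces of large dimension. Hence $\mathcal T$ is the optimal order whenever the geometry constants are bounded independently of the dimension.

### 1.4. Notation.

We write $\|\cdot\|$ for the norm of either space and $\|\cdot\|_*$ for its dual. Constants in $O(\cdot)$ are absolute in all theorems. A pair $(x,y)$ is *feasible* if $x\in\mathcal X\cap\operatorname{dom}g$ and $y\in\mathcal Y\cap\operatorname{dom}J$.

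### 1.5. Organization.

Section 2 collects preliminaries. Sections 3 and 4 treat $\mu=0$ and $\mu>0$, and Section 5 gives the lower bound. All upper bounds rest on Proposition 3.1, which is proved in Section 6.

## 2. Preliminaries.

### 2.1. Distance generating function and Bregman proximal projection.

A *distance generating function* (DGF) on a closed convex set $\mathcal U$ is a convex function $h$ that is continuous on $\mathcal U$, is differentiable on a nonempty set $\mathcal U^o\subseteq\mathcal U$, and satisfies
$$
D(u,z):=h(u)-h(z)-\langle\nabla h(z),u-z\rangle\ge\tfrac12\|u-z\|^2\qquad(u\in\mathcal U,\ z\in\mathcal U^o).
$$
A *Bregman proximal projection* (BPP) for $\varphi$ is the minimizer over $\mathcal U$ of $\varphi+\langle u^*,\cdot\rangle+\kappa h$, for some $u^*$ and $\kappa>0$.

We fix DGFs $h_{\mathcal X}$ and $h_{\mathcal Y}$, and write $D$ for both Bregman distances. We assume that the BPPs for $\varphi\in\{0,g\}$ exist and lie in $\mathcal X^o$, and that those for $\varphi\in\{0,J\}$ exist and lie in $\mathcal Y^o$. This is the setting of [25, Section 2.1 and Appendix A]. For starting points $x^0\in\mathcal X^o$ and $y^0\in\mathcal Y^o$, let
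$$
\Omega_{\mathcal X}:=\sup_{x\in\mathcal X}D(x,x^0),\qquad\Omega_{\mathcal Y}:=\sup_{y\in\mathcal Y}D(y,y^0).
$$

We use two standard facts. First, if $\Psi-\kappa h$ is convex and $u^+\in\mathcal U^o$ minimizes $\Psi$ over $\mathcal U$, then
$$
\Psi(u)\ge\Psi(u^+)+\kappa D(u,u^+)\qquad(u\in\mathcal U). \tag{2.1}
$$
Second, for $w,c\in\mathcal U^o$ and $v,v'\in\mathcal U$, expanding the definition of $D$ gives
$$
D(v,w)+\langle\nabla h(w)-\nabla h(c),v-v'\rangle=D(v',w)+D(v,c)-D(v',c). \tag{2.2}
$$

### 2.2. Primal function, dual function and duality gap.

Let $\overline S(x)=\sup_{y\in\mathcal Y}S(x,y)$ and $\underline S(y)=\inf_{x\in\mathcal X}S(x,y)$. The duality gap is $G(x,y)=\overline S(x)-\underline S(y)$. With $S^*=S(x^*,y^*)$, we have $\underline S(y)\le S^*\le\overline S(x)$.

### 2.3. Size of a random error.

The following notation treats both noise models at once. For a real random variable $\xi$ and $\eta>0$, we write $\xi\preceq\eta$ if

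- under (V): $\mathbb E\max\{\xi,0\}<\infty$ and $\mathbb E\xi\le\eta$;
- under (SG): $\mathbb E\exp(\xi/\eta)\le\exp(1)$.

The relation is preserved by decreasing $\xi$, increasing $\eta$, or multiplying both by a positive constant. If it holds conditionally, then it holds unconditionally. It is also additive, with no independence required:
$$
\xi_1\preceq\eta_1,\ \ \xi_2\preceq\eta_2\quad\Longrightarrow\quad\xi_1+\xi_2\preceq\eta_1+\eta_2 .
$$
Under (SG) this follows from the convexity of the exponential. Taking expectations under (V), or using Markov's inequality under (SG), shows that for $t\in(0,1]$,
$$
G(x,y)-(1-t)\epsilon\preceq t\epsilon/\Lambda\quad\Longrightarrow\quad(x,y)\text{ is an }\epsilon\text{-solution}. \tag{2.3}
$$
In the proofs we take all noise levels to be positive. A zero level can be replaced by a sufficiently small positive one without changing the algorithms.

## 3. Convex $f$: algorithm and convergence results.

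### 3.1. Algorithm description.

The inner routine is accelerated dual averaging [20, 22]. As in gradient sliding [12], it returns both an averaged point and a last point. It acts on $\phi_1+\phi_2+r$, where $\phi_1,\phi_2$ are smooth convex functions with stochastic gradients $\hat\nabla\phi_1,\hat\nabla\phi_2$, and $r$ is convex.

> **Procedure** $\mathsf{ADA}(\phi_1,\phi_2,r;\,z,\kappa,n)$
>
> Let $\phi=\phi_1+\phi_2$, $\gamma_t=\frac{2t}{n(n+1)}$ and $\Gamma_t=\sum_{l\le t}\gamma_l$. Let $u_0=\bar u_0=z$ and $\Psi_0=\frac\kappa4D(\cdot,z)$.
>
> For $t=1,\dots,n$:
> 1. $\underline u_t=(\Gamma_{t-1}\bar u_{t-1}+\gamma_tu_{t-1})/\Gamma_t$.
> 2. $\Psi_t(u)=\Psi_{t-1}(u)+\gamma_t\big[\phi(\underline u_t)+\langle\hat\nabla\phi_1(\underline u_t)+\hat\nabla\phi_2(\underline u_t),u-\underline u_t\rangle+r(u)+\tfrac{3\kappa}4D(u,z)\big]$.
> 3. $u_t=\arg\min_{\mathcal U}\Psi_t$ and $\bar u_t=(\Gamma_{t-1}\bar u_{t-1}+\gamma_tu_t)/\Gamma_t$.
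>
> **Output:** $(\bar u,z^+,p)=\big(\bar u_n,\ u_n,\ \sum_t\gamma_t\hat\nabla\phi_1(\underline u_t)\big)$.

The values $\phi(\underline u_t)$ do not affect the minimizers and are never computed.

> **Algorithm 1.**
>
> **Input:** $x^0\in\mathcal X^o$, $y^0\in\mathcal Y^o$, numbers $\alpha,\beta,\eta>0$, and $\theta\ge1$.
>
> **Initialize:** $z_0=x^0$, $w_0=y^0$, $\tilde g=g+\alpha D(\cdot,x^0)$, $\tilde J=J+\beta D(\cdot,y^0)$, and
> $$b=\frac{L_{yx}}{\sqrt{\alpha\beta}},\quad m=\lfloor\min\{\theta,1+b\}\rfloor,\quad K=m\Big\lceil\frac{1+b}m\Big\rceil,\quad\lambda=K\alpha,\quad\rho=K\beta,$$
> $$N=1+\Big\lfloor\frac{72}{K\eta}\Big(\frac{\sigma_x(\theta)^2}\alpha+\frac{\sigma_y(\theta)^2}\beta\Big)\Big\rfloor .$$
> Split $1,\dots,K$ into consecutive *blocks* of length $m$.
>
> **For** $i=1,\dots,K$, let $j\in\{1,\dots,m\}$ be the position of $i$ in its block. Put $c_i=w_{i-j}$ and $\pi_i=\sum_{l=i-j+1}^{i-1}p_l$. Put $\rho_i=16\rho$ if $j<m$, and $\rho_i=17\rho$ if $j=m$. Define
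> $$f_i(u)=i\,f\Big(\frac{x_1+\dots+x_{i-1}+u}i\Big),\qquad q_i(v)=i\,q\Big(\frac{y_1+\dots+y_{i-1}+v}i\Big),$$
> $$\Phi_i(u,v)=j\,\Phi\Big(\frac{x_{i-j+1}+\dots+x_{i-1}+u}j,\ v\Big),$$
> $$J_i(v)=j\tilde J(v)+\big\langle\pi_i+17\rho\,(\nabla h_{\mathcal Y}(w_{i-1})-\nabla h_{\mathcal Y}(c_i)),\ v\big\rangle,$$
> $$n_i=N+\Big\lceil3\sqrt{(L/i+L_{xx}/j)/\lambda+(L_q/i+jL_{yy})/\rho}\ \Big\rceil .$$
> Then make four calls:
> $$\begin{aligned}(x_i,\cdot,\cdot)&=\mathsf{ADA}(f_i,\ \Phi_i(\cdot,w_{i-1}),\ \tilde g;\ z_{i-1},\ 6\lambda,\ n_i),\\ (y_i,\cdot,\cdot)&=\mathsf{ADA}(q_i,\ -\Phi_i(z_{i-1},\cdot),\ J_i;\ w_{i-1},\ 6\rho,\ n_i),\\ (x_i',z_i,\cdot)&=\mathsf{ADA}(f_i,\ \Phi_i(\cdot,y_i),\ \tilde g;\ z_{i-1},\ 16\lambda,\ n_i),\\ (y_i',w_i,p_i)&=\mathsf{ADA}(q_i,\ -\Phi_i(x_i,\cdot),\ J_i;\ w_{i-1},\ \rho_i,\ n_i).\end{aligned}$$
>
> **Output:** $\bar x=\frac1K\sum_ix_i$ and $\bar y=\frac1K\sum_iy_i$.

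For $\theta<1$, Algorithm 1 means the same procedure applied to $\min_y\max_x(-S)$, with $\alpha$ and $\beta$ exchanged and with parameter $1/\theta$. Each inner iteration makes two oracle calls and computes one BPP for $g$ or $J$.

The four calls follow the predictor-corrector pattern of Mirror-Prox [16], with each gradient step replaced by an accelerated run. Luo, Rodomanov and Stich [15] also let the players solve separate subproblems, so that the number of rounds depends only on $L_{yx}$. The functions $f_i,q_i,\Phi_i$ are contractions in the sense of Doikov and Nesterov [4].

Contracting $\Phi$ has a price: the dual player must compete in step $i$ against its own next point $y_{i+1}$. The usual Bregman terms do not telescope along such a moving comparator. The last term of $J_i$ repairs this. By (2.2), it turns $D(y_{i+1},w_{i-1})$ into $D(y_i,w_{i-1})$, which the previous step has already paid for. Linear terms inherited from the previous subproblem also occur in the Euclidean methods of [11, 18], where they come from a partial conjugate. Our version needs no accuracy test and no bound on the distance to an exact subproblem solution.

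### 3.2. Convergence results.

The next proposition requires neither bounded sets nor strong convexity. Its proof is in Section 6.

**Proposition 3.1.** *Let $\alpha,\beta,\eta,\theta>0$. The output of Algorithm 1 is feasible. There is a random variable $\xi\preceq\eta$ such that, simultaneously for all feasible $(x,y)$,*
$$
S(\bar x,y)-S(x,\bar y)\le20\alpha D(x,x^0)+20\beta D(y,y^0)+\xi. \tag{3.1}
$$
*The number of oracle calls and BPPs is*
$$
O\Big(1+\sqrt{\frac L\alpha}+\sqrt{\frac{L_q}\beta}+\mathcal T_\theta\Big(\frac{L_{xx}}\alpha,\frac{L_{yx}}{\sqrt{\alpha\beta}},\frac{L_{yy}}\beta\Big)+\frac1\eta\Big(\frac{\sigma_x(\theta)^2}\alpha+\frac{\sigma_y(\theta)^2}\beta\Big)\Big). \tag{3.2}
$$

**Theorem 3.1.** *Suppose that $\Omega_{\mathcal X},\Omega_{\mathcal Y}<\infty$, and let $\theta>0$. With $\alpha=\epsilon/(80\Omega_{\mathcal X})$, $\beta=\epsilon/(80\Omega_{\mathcal Y})$ and $\eta=\epsilon/(2\Lambda)$, Algorithm 1 returns an $\epsilon$-solution with oracle complexity*
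$$
O\Big(1+\sqrt{\frac{L\Omega_{\mathcal X}+L_q\Omega_{\mathcal Y}}\epsilon}+\mathcal T_\theta\Big(\frac{L_{xx}\Omega_{\mathcal X}}\epsilon,\frac{L_{yx}\sqrt{\Omega_{\mathcal X}\Omega_{\mathcal Y}}}\epsilon,\frac{L_{yy}\Omega_{\mathcal Y}}\epsilon\Big)+\Lambda\frac{\sigma_x(\theta)^2\Omega_{\mathcal X}+\sigma_y(\theta)^2\Omega_{\mathcal Y}}{\epsilon^2}\Big).
$$

*Proof.* Taking the supremum in (3.1) gives $G(\bar x,\bar y)\le\epsilon/2+\xi$. Now apply (2.3) and (3.2). ∎

**Remark 3.1.** Consider two $n$-dimensional simplices with the $\ell_1$ norm, the entropy, uniform starting points and exact gradients, and let $f=q=0$. The complexity is
$$
O\Big(1+\sqrt{\frac{(L_{xx}+L_{yy})\log n}\epsilon}+\frac{\big(L_{yx}+\sqrt{L_{yx}}(L_{xx}L_{yy})^{1/4}\big)\log n}\epsilon\Big).
$$
The bound for Mirror-Prox is $O((L_{xx}+L_{yx}+L_{yy})\log(n)/\epsilon)$.

## 4. Strongly convex case: restart scheme and complexity analysis.

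Throughout this section, $\mu>0$ and $\Omega_{\mathcal Y}<\infty$.

### 4.1. Recentered DGF.

As is usual for restarts in normed spaces [10], we use a DGF of quadratic growth. Let $\omega$ be differentiable and $1$-strongly convex on $\mathbb X$, with
$$
0\le\omega(u)\le\Omega_{\mathbb X}\|u\|^2\qquad(u\in\mathbb X). \tag{4.1}
$$
For any $z\in\mathcal X$, the function $\omega(\cdot-z)$ is a DGF with $\mathcal X^o=\mathcal X$, and $D(x,z)=\omega(x-z)$.

For the $\ell_p$ and Schatten-$p$ norms with $1<p\le2$, one can take $\omega=\|\cdot\|^2/(2(p-1))$ [1]. In these cases $\omega(\cdot-z)$ is exactly the rescaled DGF of [25, Section 4.1].

In general, [25] rescales a DGF that is $1$-strongly convex on the unit ball, and its bounds involve $\Omega'=\sup_{\|u\|\le1}D(u,0)$. Appendix A builds from any such DGF a function $\omega$ with $\Omega_{\mathbb X}=O(\Omega')$. So (4.1) is no restriction as far as oracle complexity is concerned.

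### 4.2. Stochastic restart scheme.

Given $U>0$, put
$$
R=\lceil\log_2(2+\mu U^2/\epsilon)\rceil,\qquad\epsilon_k=2^{R-k}\epsilon,\qquad\beta_k=\frac{\epsilon_k}{100\,\Omega_{\mathcal Y}}. \tag{4.2}
$$

> **Algorithm 2.**
>
> **Input:** $\bar x_0\in\mathcal X$, $y^0\in\mathcal Y^o$, a bound $U\ge\|\bar x_0-x^*\|$, and $\epsilon,\theta>0$.
>
> **For** $k=1,\dots,R$: run Algorithm 1 from $(\bar x_{k-1},y^0)$ with $h_{\mathcal X}=\omega(\cdot-\bar x_{k-1})$ and
> $$\alpha=\frac{\mu}{400\,\Omega_{\mathbb X}},\qquad\beta=\beta_k,\qquad\eta=\frac{\epsilon_k}{5\Lambda}.$$
> Call its output $(\bar x_k,\bar y_k)$.
>
> **Output:** $(\bar x_R,\bar y_R)$.

**Theorem 4.1.** *Under (V) or (SG), and for every $\theta>0$, Algorithm 2 returns an $\epsilon$-solution. With $A,B,C$ as in (1.2), the number of oracle calls and BPPs is*
$$
O\Big(\Big(1+\sqrt{\frac{L\Omega_{\mathbb X}}\mu}+\sqrt A\Big)R+\sqrt{\frac{L_q\Omega_{\mathcal Y}}\epsilon}+\mathcal T_\theta(A,B,C)+\Lambda\Big(\frac{\sigma_x(\theta)^2\Omega_{\mathbb X}}{\mu\epsilon}+\frac{\sigma_y(\theta)^2\Omega_{\mathcal Y}}{\epsilon^2}\Big)\Big). \tag{4.3}
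$$
*The set $\mathcal X$ may be unbounded.*

*Proof.* We contract the duality gap itself, by bounding distances to best responses as in [23].

Put $G_0=\mu U^2/2$ and $G_k=G(\bar x_k,\bar y_k)$ for $k\ge1$. Let $\hat x_k$ minimize $S(\cdot,\bar y_k)$ over $\mathcal X$. Both $\overline S$ and $S(\cdot,\bar y_k)$ are $\mu$-strongly convex. Together with the definition of $G_0$, this gives
$$
\tfrac\mu2\|\bar x_{k-1}-x^*\|^2\le G_{k-1},\qquad\tfrac\mu2\|\hat x_k-x^*\|^2\le S(x^*,\bar y_k)-\underline S(\bar y_k)\le G_k .
$$
Hence $\|\hat x_k-\bar x_{k-1}\|^2\le4(G_k+G_{k-1})/\mu$.

Apply Proposition 3.1 conditionally on the earlier stages. Since (3.1) holds for all comparators simultaneously, we may take $x=\hat x_k$ and the supremum over $y$. This gives
$$
G_k\le\frac\mu{20}\|\hat x_k-\bar x_{k-1}\|^2+\frac{\epsilon_k}5+\xi_k\le\frac{G_k+G_{k-1}}5+\frac{\epsilon_k}5+\xi_k,\qquad\xi_k\preceq\frac{\epsilon_k}{5\Lambda}.
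$$
The first inequality shows that $G_k$ is finite. Rearranging, and using $\epsilon_{k-1}=2\epsilon_k$, we obtain
$$
G_k-\frac{\epsilon_k}2\le\frac14\Big(G_{k-1}-\frac{\epsilon_{k-1}}2\Big)+\frac54\xi_k .
$$
Since $G_0\le\epsilon_0/2$, induction and additivity give $G_k-\epsilon_k/2\preceq\epsilon_k/(2\Lambda)$ for every $k$. At $k=R$, (2.3) shows that the output is an $\epsilon$-solution.

It remains to sum (3.2) over the stages. The terms $1$, $\sqrt{L/\alpha}$ and $\sqrt{L_{xx}/\alpha}$ are the same in all $R$ stages. Every other term is proportional to $\epsilon_k^{-a}$ for some $a\ge1/4$, so its sum is at most an absolute multiple of its value at $k=R$. This proves (4.3). ∎

### 4.3. Strong convexity relative to the DGF.

When $g$ is strongly convex relative to $h_{\mathcal X}$, as with entropic regularization, no recentering is needed.

**Theorem 4.2.** *Suppose that $g-\mu h_{\mathcal X}$ is convex on $\mathcal X$ and $\Omega_{\mathcal X}<\infty$. Then an $\epsilon$-solution can be found using only BPPs of $h_{\mathcal X}$ and $h_{\mathcal Y}$. The complexity is (4.3) with $\Omega_{\mathbb X}$ replaced by $1$ and $U^2=\Omega_{\mathcal X}$.*

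*Proof.* Use (4.2), and put $\alpha=\mu/400$, $\eta_k=\epsilon_k/(40\Lambda)$ and $\zeta_0=x^0$. In stage $k$, run Algorithm 1 from $(\zeta_{k-1},y^0)$ with parameters $\alpha,\beta_k,\eta_k$, and call its output $(\bar x_k,\bar y_k)$. Then compute
$$
(x',\zeta_k,\cdot)=\mathsf{ADA}(f,\Phi(\cdot,\bar y_k),g;\ \zeta_{k-1},40\alpha,n),\qquad n=1+\Big\lfloor\sqrt{\frac{L+L_{xx}}\alpha}+\frac{19\sigma_x(1)^2}{\alpha\eta_k}\Big\rfloor .
$$
Apply Lemma 6.2 below with $\mu'=\mu$ and $\tilde u=u=x$, and bound its linear noise term by (6.3) with $\kappa'=\alpha$. This gives, for all $x\in\mathcal X\cap\operatorname{dom}g$,
$$
S(x',\bar y_k)-S(x,\bar y_k)\le41\alpha D(x,\zeta_{k-1})-\mu D(x,\zeta_k)-20\alpha D(x',\zeta_{k-1})+\xi_k',\qquad\xi_k'\preceq\eta_k .
$$
Add (3.1) evaluated at $(x',y)$. Since $41\alpha\le\mu/4$,
$$
S(\bar x_k,y)-S(x,\bar y_k)\le\tfrac\mu4D(x,\zeta_{k-1})-\mu D(x,\zeta_k)+\epsilon_k/5+\xi_k,\qquad\xi_k\preceq2\eta_k .
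$$
Return the average of the pairs $(\bar x_k,\bar y_k)$ with weights $t_k=4^k/\sum_{l=1}^R4^l\le4^{k-R}$. With these weights, the Bregman terms telescope to at most $4^{-R}\mu\Omega_{\mathcal X}\le\epsilon/2$. Moreover $\sum_kt_k\epsilon_k\le2\epsilon$.

By convexity-concavity, the gap of the output satisfies $G-9\epsilon/10\preceq\epsilon/(10\Lambda)$, and (2.3) applies. The costs are summed as in Theorem 4.1. ∎

### 4.4. Discussions.

If $\nabla\Phi$ is noisy, moving $\theta$ away from $1$ can reduce the deterministic cost, but it increases the noise term of one player. We do not prove that this trade-off is optimal. The noise in $\nabla f$ and $\nabla q$ is never amplified.

Like [25], we assume that the problem constants are known. Unlike [18], we do not give a separate count for each oracle. Finally, the function $\omega$ of Appendix A serves to compare oracle complexities, and its BPPs need not be cheap.

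## 5. Lower bound in normed spaces.

We use the following Euclidean result, where $|\cdot|$ is the Euclidean norm.

**Fact** (Podlipnova et al. [18, Theorem 2.4 and Corollary 2.5]). *Let $a,c\ge1$ and $b\ge0$. Consider, in all dimensions, the differentiable functions $F(u,v)$ that are $1$-strongly convex in $u$ and $1$-strongly concave in $v$, have block constants $(L_{xx},L_{yx},L_{yy})=(a,b,c)$, and have a saddle point of norm $1$. Any method that finds a point within distance $1/2$ of the saddle point with probability at least $2/3$ needs $\Omega\big((a+c+b\sqrt{ac}+b^2)^{1/2}\big)$ gradient calls in the worst case.*

**Theorem 5.1.** *Let $(\mathbb X_n,\mathbb Y_n)$ be any sequence of pairs of normed spaces whose dimensions both tend to infinity. Let $\mathcal X$ and $\mathcal Y$ be their balls of radii $R_x$ and $R_y$ about the origin. Put*
$$
A'=L_{xx}R_x^2/\epsilon,\qquad B'=L_{yx}R_xR_y/\epsilon,\qquad C'=L_{yy}R_y^2/\epsilon,
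$$
*and assume $A',C'\ge32$. Suppose that, for every $n$ and every admissible $S=\Phi$, a method reaches $G\le\epsilon$ with probability at least $2/3$ using at most $T$ exact gradient calls. Then $T=\Omega(\mathcal T(A',B',C'))$.*

*Proof.* By scaling we may assume $R_x=R_y=\epsilon=1$. Let $F$ be an instance of the Fact on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $(a,b,c)=(A',B',C')/32$ and saddle point $(u^*,v^*)$.

For large $n$, Dvoretzky's theorem [5] provides a linear map $P^*:\mathbb R^{d_1}\to\mathbb X_n^*$ with $\frac12|u|\le\|P^*u\|_*\le|u|$. Its adjoint $P$ has norm at most $1$. The support function of $P\mathcal X$ is $\|P^*\cdot\|_*$, so $P\mathcal X$ contains the Euclidean ball of radius $1/2$. Choose $Q:\mathbb Y_n\to\mathbb R^{d_2}$ in the same way.

The function $\Phi(x,y)=8F(2Px,2Qy)$ is convex-concave with block constants $(A',B',C')$. One gradient of $\Phi$ costs one gradient of $F$. Since $u^*\in2P\mathcal X$ and $v^*\in2Q\mathcal Y$,
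$$
G(x,y)\ge8\big[F(2Px,v^*)-F(u^*,2Qy)\big]\ge4\,\big|(2Px,2Qy)-(u^*,v^*)\big|^2 .
$$
A pair with $G\le1$ therefore locates $(u^*,v^*)$ within distance $1/2$, and the Fact applies. ∎

**Remark 5.1.** Consider $\ell_p$ or Schatten-$p$ spaces with fixed $p\in(1,2]$. On their balls, $\Omega_{\mathcal X}=R_x^2/(2(p-1))$, and similarly for $\mathcal Y$. Hence, with exact gradients and $A',C'\ge32$, the coupling terms of Theorem 3.1 are optimal up to a factor depending only on $p$.

The same holds for the term $\mathcal T(A,B,C)$ of Theorem 4.1. To see this, take $g=\mu\omega$ and $R_x^2=\epsilon/(\mu\Omega_{\mathbb X})$. Then $0\le g\le\epsilon$ on $\mathcal X$, so a gap of $\epsilon$ for $g+\Phi$ implies a gap of at most $2\epsilon$ for $\Phi$. Theorem 5.1 then applies with accuracy $2\epsilon$.

For $p=1$ the geometry constants grow with the dimension, and we make no optimality claim.

## 6. Proof of Proposition 3.1.

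We begin with two lemmas. A random vector $d$ has *level* $s$ if, conditionally on the past, it has mean zero and $\|d\|_*^2\preceq s^2$. Levels add, because
$$
\|d_1+d_2\|_*^2\le(s_1+s_2)\big(\|d_1\|_*^2/s_1+\|d_2\|_*^2/s_2\big).
$$
Part (b) of the first lemma is a version of the auxiliary-sequence argument of [17] that needs no bound on the domain.

**Lemma 6.1.** *Let $d_1,\dots,d_n$ be martingale differences with deterministic levels $s_t$, and let $V\ge\sum_ts_t^2$.*

*(a) For predictable vectors $a_t$ and any $\eta>0$, we have $\sum_t\big[\langle d_t,a_t\rangle-s_t^2\|a_t\|^2/\eta\big]\preceq\eta$.*

*(b) For $\kappa>0$ and a point $z\in\mathcal U^o$ determined before $d_1$, we have $\sup_{u\in\mathcal U}\big[\langle\sum_td_t,u-z\rangle-\kappa D(u,z)\big]\preceq9V/\kappa$.*

*Proof.* (a) Under (V), each summand is at most $\eta\|d_t\|_*^2/(4s_t^2)$, which is integrable. Each summand also has nonpositive conditional mean.

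Under (SG), recall that $\mathbb EZ=0$ and $\mathbb E\exp(Z^2)\le\exp(1)$ imply $\mathbb E\exp(aZ)\le\exp(a^2)$ for all real $a$. For $|a|\le1$ this follows from $\exp(t)\le t+\exp(t^2)$ and Jensen's inequality. For $|a|>1$ it follows from $aZ\le(a^2+Z^2)/2$. Hence the exponentials of the partial sums divided by $\eta$ form a supermartingale starting at $1$.

(b) Let $H_t$ be the supremum formed with $d_1,\dots,d_t$, and let $\hat u_t$ attain it. Thus $H_0=0$ and $\hat u_0=z$. By (2.1) and Young's inequality,
$$
H_{t-1}\ge\tfrac\kappa2\|\hat u_{t-1}-z\|^2,\qquad H_t\le H_{t-1}+\langle d_t,\hat u_{t-1}-z\rangle+\frac{\|d_t\|_*^2}{2\kappa}.
$$
Put $\chi_t=2-V^{-1}\sum_{l\le t}s_l^2\in[1,2]$ and $a_t=\chi_t(\hat u_{t-1}-z)$. Then
$$
\chi_tH_t-\chi_{t-1}H_{t-1}=\chi_t(H_t-H_{t-1})-\frac{s_t^2}VH_{t-1}\le\langle d_t,a_t\rangle-\frac{\kappa s_t^2}{8V}\|a_t\|^2+\frac{\|d_t\|_*^2}\kappa .
$$
Sum over $t$, and note that $H_n\le\chi_nH_n$. The claim follows from (a) with $\eta=8V/\kappa$ and from $\sum_t\|d_t\|_*^2\preceq V$. ∎

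The second lemma allows two different comparators: $\tilde u$ for $\phi_1$, and $u$ for the remaining terms.

**Lemma 6.2.** *In $\mathsf{ADA}$, suppose that $\phi$ is $M$-smooth, that $n^2\ge32M/\kappa$, and that $r-\mu'h$ is convex for some $\mu'\ge0$. Let the gradient errors $\delta_t^1,\delta_t^2$ have levels whose sum is at most $s$, and put $e^l=\sum_t\gamma_t\delta_t^l$ for $l=1,2$. Then there is $\xi\preceq40s^2/(\kappa n)$ such that, for all $u,\tilde u\in\mathcal U$,*
$$
\begin{aligned}(\phi+r)(\bar u)\le{}&\phi_1(\tilde u)+\langle p,u-\tilde u\rangle+\phi_2(u)+r(u)\\&+\kappa D(u,z)-(\kappa+\mu')D(u,z^+)-\tfrac\kappa2D(\bar u,z)\\&+\langle e^1,\tilde u-z\rangle+\langle e^2,u-z\rangle+\xi .\end{aligned} \tag{6.1}
$$

*Proof.* Let $\delta_t=\delta_t^1+\delta_t^2$. The weights satisfy $\Gamma_n=1$, $\gamma_t^2/\Gamma_t\le4/n^2$, $\gamma_t\le2/n$ and $\sum_t\gamma_t^2\le2/n$. Also $\bar u_t-\underline u_t=(\gamma_t/\Gamma_t)(u_t-u_{t-1})$. Smoothness and convexity of $\phi$ therefore give
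$$
\Gamma_t\phi(\bar u_t)\le\Gamma_{t-1}\phi(\bar u_{t-1})+\gamma_t\big[\phi(\underline u_t)+\langle\nabla\phi(\underline u_t),u_t-\underline u_t\rangle\big]+\tfrac\kappa{16}\|u_t-u_{t-1}\|^2 .
$$
By (2.1), $\Psi_{t-1}(u_t)\ge\Psi_{t-1}(u_{t-1})+\frac\kappa8\|u_t-u_{t-1}\|^2$. Combining the two inequalities and then using Young's inequality, we get
$$
\begin{aligned}&\Gamma_t\phi(\bar u_t)-\Gamma_{t-1}\phi(\bar u_{t-1})+\gamma_t\big[r(u_t)+\tfrac{3\kappa}4D(u_t,z)\big]\\&\quad\le\Psi_t(u_t)-\Psi_{t-1}(u_{t-1})+\gamma_t\langle\delta_t,\underline u_t-u_t\rangle-\tfrac\kappa{16}\|u_t-u_{t-1}\|^2\\&\quad\le\Psi_t(u_t)-\Psi_{t-1}(u_{t-1})+\gamma_t\langle\delta_t,\underline u_t-u_{t-1}\rangle+4\gamma_t^2\|\delta_t\|_*^2/\kappa .\end{aligned} \tag{6.2}
$$
We have $\Psi_0(u_0)=0$, and (2.1) gives $\Psi_n(u_n)\le\Psi_n(u)-(\kappa+\mu')D(u,z^+)$. By convexity of $\phi_1$ and $\phi_2$,
$$
\begin{aligned}\Psi_n(u)\le{}&\phi_1(\tilde u)+\langle p,u-\tilde u\rangle+\phi_2(u)+r(u)+\kappa D(u,z)\\&+\sum_t\gamma_t\big[\langle\delta_t^1,\tilde u-\underline u_t\rangle+\langle\delta_t^2,u-\underline u_t\rangle\big].\end{aligned}
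$$
Sum (6.2) over $t$, and apply Jensen's inequality to $r+\frac\kappa2D(\cdot,z)$. This yields (6.1) with
$$
\xi=\sum_t\Big[\gamma_t\langle\delta_t,z-u_{t-1}\rangle-\frac\kappa4\gamma_tD(u_t,z)\Big]+\frac4\kappa\sum_t\gamma_t^2\|\delta_t\|_*^2 .
$$
The last term is $\preceq8s^2/(\kappa n)$. Since $u_0=z$, and $\gamma_{t-1}\ge\gamma_t/2\ge n\gamma_t^2/4$ for $t\ge2$,
$$
\frac\kappa4\sum_t\gamma_tD(u_t,z)\ge\frac{\kappa n}{32}\sum_t\gamma_t^2\|z-u_{t-1}\|^2 .
$$
Lemma 6.1(a) then shows that the first sum in $\xi$ is $\preceq32s^2/(\kappa n)$. ∎

In the setting of Lemma 6.2, Lemma 6.1(b) with $V=2s^2/n$ gives, for $e\in\{e^2,\ e^1+e^2\}$ and any $\kappa'>0$,
$$
\sup_{u\in\mathcal U}\big[\langle e,u-z\rangle-\kappa'D(u,z)\big]\preceq\frac{18s^2}{\kappa'n}. \tag{6.3}
$$

*Proof of Proposition 3.1.* The statement is invariant under exchanging the players and inverting $\theta$, so we assume $\theta\ge1$. The output is feasible because it is a convex combination of BPPs. Put
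$$
\tau=\frac{\sigma_x(\theta)^2}{\lambda N}+\frac{\sigma_y(\theta)^2}{\rho N}.
$$
The choice of $N$ gives $72\tau\le\eta$. The choice of $K$ gives $\lambda\rho\ge L_{yx}^2$.

In step $i$, the two primal calls have smoothness constant $L/i+L_{xx}/j$ and total noise level $\sigma_x(\theta)$. The two dual calls have smoothness constant $L_q/i+jL_{yy}$ and total noise level $\sigma_{y,q}+j\sigma_{y,\Phi}\le\sigma_y(\theta)$. By the choice of $n_i$, Lemma 6.2 applies to all four calls with $\mu'=0$, and $n_i\ge N$.

Fix a feasible $(x,y)$, and define the moving comparator
$$
v_i=y_{i+1}\quad\text{if }j<m,\qquad v_i=y\quad\text{if }j=m .
$$
Inequality (6.1) holds on each sample path for all comparators, so we may substitute points computed later. None of the error variables $\xi$ below depends on $(x,y)$.

**Step 1: one iteration.** Write $z=z_{i-1}$, $w=w_{i-1}$, $P=f_i+\tilde g$ and $Q=q_i+J_i$.

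For the first two calls, use (6.1) with $u=\tilde u=x_i'$ and $u=\tilde u=y_i'$, respectively. Bound the linear noise terms by (6.3) with $\kappa'=\lambda$ and $\kappa'=\rho$. This gives
$$
\begin{aligned}P(x_i)+\Phi_i(x_i,w)-P(x_i')-\Phi_i(x_i',w)&\le7\lambda D(x_i',z)-3\lambda D(x_i,z)+\xi_{i,1},\\Q(y_i)-\Phi_i(z,y_i)-Q(y_i')+\Phi_i(z,y_i')&\le7\rho D(y_i',w)-3\rho D(y_i,w)+\xi_{i,2}.\end{aligned}
$$
For the third call, use (6.1) with $u=\tilde u=x$, and write $e_i^x$ for its vector $e^1+e^2$:
$$
\begin{aligned}&P(x_i')+\Phi_i(x_i',y_i)-P(x)-\Phi_i(x,y_i)\\&\qquad\le16\lambda[D(x,z)-D(x,z_i)]-8\lambda D(x_i',z)+\langle e_i^x,x-z\rangle+\xi_{i,3}.\end{aligned}
$$
For the fourth call, use (6.1) with $\tilde u=y$ and $u=v_i$, and write $e_i^q,e_i^\Phi$ for its vectors $e^1,e^2$:
$$
\begin{aligned}&Q(y_i')-\Phi_i(x_i,y_i')-q_i(y)-\langle p_i,v_i-y\rangle-J_i(v_i)+\Phi_i(x_i,v_i)\\&\qquad\le\rho_i[D(v_i,w)-D(v_i,w_i)]-8\rho D(y_i',w)+\langle e_i^q,y-w\rangle+\langle e_i^\Phi,v_i-w\rangle+\xi_{i,4}.\end{aligned}
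$$
Since $\frac{40}6+18+\frac{40}{16}\le28$, we have $\sum_{l=1}^4\xi_{i,l}\preceq28\tau$.

Add the four inequalities. The terms containing $\Phi_i$ on the left sum to
$$
\Phi_i(x_i,v_i)-\Phi_i(x,y_i)+\Delta(x_i',y_i)-\Delta(x_i,y_i'),
$$
where $\Delta(u,v)=\Phi_i(u,v)-\Phi_i(u,w)-\Phi_i(z,v)+\Phi_i(z,w)$. The gradient $\nabla_u\Phi_i(u,v)$ is $L_{yx}$-Lipschitz in $v$. Hence
$$
|\Delta(u,v)|\le L_{yx}\|u-z\|\|v-w\|\le\lambda D(u,z)+\rho D(v,w).
$$
After this bound is applied, all terms in $x_i'$ and $y_i'$ cancel. Define
$$
\begin{aligned}\mathcal L_i={}&[f_i(x_i)-f_i(x)]+[q_i(y_i)-q_i(y)]+[\tilde g(x_i)-\tilde g(x)]\\&+j[\tilde J(y_i)-\tilde J(v_i)]+[\Phi_i(x_i,v_i)-\Phi_i(x,y_i)],\\ \Pi_i={}&\langle\pi_i+p_i,v_i-y\rangle-\langle\pi_i,y_i-y\rangle .\end{aligned}
$$
Moving the linear part of $J_i$ to the right side, we obtain
$$
\begin{aligned}\mathcal L_i\le{}&16\lambda[D(x,z)-D(x,z_i)]-2\lambda D(x_i,z)+\rho_i[D(v_i,w)-D(v_i,w_i)]-2\rho D(y_i,w)\\&+17\rho\langle\nabla h_{\mathcal Y}(w)-\nabla h_{\mathcal Y}(c_i),v_i-y_i\rangle+\Pi_i\\&+\langle e_i^x,x-z\rangle+\langle e_i^q,y-w\rangle+\langle e_i^\Phi,v_i-w\rangle+\textstyle\sum_l\xi_{i,l}.\end{aligned}
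$$

**Step 2: moving the Bregman distance.** We treat the term containing $e_i^\Phi$ in two ways.

- If $j<m$, then (6.3) gives $\langle e_i^\Phi,v_i-w\rangle\le\rho D(v_i,w)+\xi_{i,5}$ with $\xi_{i,5}\preceq18\tau$. We put $e_i^y=e_i^q$.
- If $j=m$, then $v_i=y$. We keep the term and put $e_i^y=e_i^q+e_i^\Phi$.

In both cases the total coefficient of $D(v_i,w)$ is exactly $17\rho$. Identity (2.2) therefore applies, and gives
$$
\begin{aligned}\mathcal L_i\le{}&16\lambda[D(x,z_{i-1})-D(x,z_i)]-2\lambda D(x_i,z_{i-1})+\mathcal D_i+\Pi_i\\&+\langle e_i^x,x-z_{i-1}\rangle+\langle e_i^y,y-w_{i-1}\rangle+\xi_i,\end{aligned} \tag{6.4}
$$
where $\xi_i\preceq46\tau$ and
$$
\mathcal D_i=17\rho[D(v_i,c_i)-D(y_i,c_i)]+15\rho D(y_i,w_{i-1})-\rho_iD(v_i,w_i).
$$

**Step 3: summing the right side.** Consider a block $I=\{l+1,\dots,l+m\}$. On it, $c_i=w_l$.

The terms $\Pi_i$ sum to zero over $I$. Indeed, $\pi_{l+1}=0$ and $v_{l+m}=y$, while $\pi_i+p_i=\pi_{i+1}$ and $v_i=y_{i+1}$ for $i<l+m$.

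In $\sum_{i\in I}\mathcal D_i$, the brackets telescope to $17\rho[D(y,w_l)-D(y_{l+1},w_l)]$. The negative part of this absorbs the term $15\rho D(y_{l+1},w_l)$ of $\mathcal D_{l+1}$. For $i<l+m$, the term $-16\rho D(y_{i+1},w_i)$ of $\mathcal D_i$ absorbs the term $15\rho D(y_{i+1},w_i)$ of $\mathcal D_{i+1}$. Hence
$$
\sum_{i\in I}\mathcal D_i\le17\rho[D(y,w_l)-D(y,w_{l+m})]-\rho\sum_{i\in I}D(y_i,w_{i-1}). \tag{6.5}
$$
The bracket in (6.5) telescopes over the blocks.

**Step 4: summing the left side.** Let $X_i$ be the mean of $x_1,\dots,x_i$. By convexity,
$$
f_i(x_i)-f_i(x)\ge if(X_i)-(i-1)f(X_{i-1})-f(x).
$$
These terms therefore sum to at least $K[f(\bar x)-f(x)]$. The same argument applies to $q$.

Within the block $I$, let $\hat X_j$ be the mean of $x_{l+1},\dots,x_{l+j}$. For $i=l+j$, convexity of $\Phi(\cdot,y_i)$ gives
$$
\Phi_i(x_i,v_i)-\Phi_i(x,y_i)\ge j\Phi(\hat X_j,v_i)-(j-1)\Phi(\hat X_{j-1},y_i)-\Phi(x,y_i).
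$$
By the choice of $v_i$, the right side sums over $I$ to $m\Phi(\hat X_m,y)-\sum_{i\in I}\Phi(x,y_i)$. Similarly,
$$
\sum_{i\in I}j[\tilde J(y_i)-\tilde J(v_i)]=\sum_{i\in I}\tilde J(y_i)-m\tilde J(y).
$$
Now sum over the blocks, and apply Jensen's inequality to $\Phi$, $g$ and $J$. Since $K\alpha=\lambda$ and $K\beta=\rho$,
$$
\sum_{i=1}^K\mathcal L_i\ge K[S(\bar x,y)-S(x,\bar y)]+\sum_{i=1}^K\big[\alpha D(x_i,x^0)+\beta D(y_i,y^0)\big]-\lambda D(x,x^0)-\rho D(y,y^0). \tag{6.6}
$$

**Step 5: the remaining noise.** Since $\lambda\ge\alpha$,
$$
\alpha D(x_i,x^0)+\lambda D(x_i,z_{i-1})\ge\tfrac\alpha4\|x^0-z_{i-1}\|^2 ,
$$
and the analogous inequality holds for the dual variables. Combining (6.4), (6.5) and (6.6), we get
$$
K[S(\bar x,y)-S(x,\bar y)]\le18\lambda D(x,x^0)+19\rho D(y,y^0)+\xi^x+\xi^y+\sum_i\xi_i,
$$
where
$$
\xi^x=\sup_{u\in\mathcal X}\Big[\Big\langle\sum_ie_i^x,u-x^0\Big\rangle-\lambda D(u,x^0)\Big]+\sum_i\Big[\langle e_i^x,x^0-z_{i-1}\rangle-\frac\alpha4\|x^0-z_{i-1}\|^2\Big].
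$$
The variable $\xi^y$ is defined in the same way from $e_i^y$, $y^0$, $w_{i-1}$, $\rho$ and $\beta$.

Each $e_i^x$ is a sum of martingale differences generated after $z_{i-1}$ is known, and their squared levels sum to at most $2\sigma_x(\theta)^2/N$. Apply Lemma 6.1 to the concatenation of these sequences. Part (b) bounds the supremum and part (a) bounds the sum, so
$$
\xi^x\preceq(18+8)\,\frac{K\sigma_x(\theta)^2}{\lambda N}.
$$
The same argument applies to $\xi^y$. The total error is thus $\preceq(26+46)K\tau\le K\eta$. Dividing by $K$ proves (3.1).

**Step 6: counting the calls.** Each oracle is called $2\sum_in_i$ times, and there are $4\sum_in_i$ BPPs. Using $\sum_{t\le n}t^{-1/2}\le2\sqrt n$, we find
$$
\sum_in_i\le K(N+1)+6\sqrt{\frac L\alpha}+6\sqrt{\frac{L_q}\beta}+6\sqrt{\frac Km\cdot\frac{L_{xx}}\alpha}+3\sqrt{Km\cdot\frac{L_{yy}}\beta}.
$$
We have $K\le2(1+b)$ and $\frac12\min\{\theta,1+b\}\le m\le\min\{\theta,1+b\}$. Since $\theta\ge1$, it follows that $K/m\le4(1+b/\theta)$. Treating $b\le1$ and $b>1$ separately gives $Km\le8+4b\theta$. Finally,
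$$
K(N+1)\le4(1+b)+\frac{72}\eta\Big(\frac{\sigma_x(\theta)^2}\alpha+\frac{\sigma_y(\theta)^2}\beta\Big).
$$
These estimates give (3.2). ∎

## Appendix A. A DGF of quadratic growth.

**Lemma A.1.** *Let $h$ be continuous and $1$-strongly convex on the unit ball of $\mathbb X$, and differentiable at $0$. Put $\Omega'=\sup_{\|u\|\le1}D(u,0)$. Then there is a differentiable, $1$-strongly convex function $\omega$ on $\mathbb X$ that satisfies (4.1) with $\Omega_{\mathbb X}=1536\,\Omega'$.*

*Proof.* Define $k(u)=\Omega'(24\|u\|-14)$ for $\|u\|>1$, and
$$
k(u)=\max\big\{0,\ \ D(u,0)+\Omega'(8\|u\|-2),\ \ \Omega'(24\|u\|-14)\big\}\qquad\text{for }\|u\|\le1 .
$$
Since $0\le D(u,0)\le\Omega'$, the maximum equals

- its first entry when $\|u\|\le1/8$;
- its second entry when $1/4\le\|u\|\le3/4$;
- its third entry when $13/16\le\|u\|\le1$.

So $k$ is convex near every point, and hence convex. It also satisfies $0\le k(u)\le24\Omega'\|u\|$.

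Let $\bar k$ be the convolution of $k$ with a smooth probability density supported in the ball of radius $1/16$. Then $\bar k$ is smooth and convex, and it vanishes for $\|u\|\le1/16$. It satisfies $0\le\bar k(u)\le48\Omega'\|u\|$, and is therefore Lipschitz. It is $1$-strongly convex near every point with $5/16<\|u\|<11/16$.

Put
$$
\omega(u)=\sum_{l\in\mathbb Z}4^l\,\bar k(2^{-l}u).
$$
Only indices with $2^l<16\|u\|$ contribute, so $0\le\omega(u)\le48\Omega'\|u\|\cdot32\|u\|$. The series of gradients converges uniformly on bounded sets, so $\omega$ is continuously differentiable.

For every $u\ne0$ there is an $l$ with $5/16<2^{-l}\|u\|<11/16$. The corresponding term is $1$-strongly convex near $u$, and all other terms are convex. Thus, along any line $u+td$ with $d\neq0$, the derivative of $\omega(u+td)-\frac12t^2\|d\|^2$ is continuous, and is locally nondecreasing except possibly at one point. It is therefore nondecreasing, and $\omega$ is $1$-strongly convex. ∎
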